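# Dimension of motion and the worst-case speed of linear-convex localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The opportunistic algorithm of Safavi and Khan localizes $N$ mobile robots in $\mathbb R^m$ by convex barycentric updates, and its analysis trades each dimension of motion for one beacon. We determine what this trade costs in time. We assume exact measurements, self-weights bounded away from one, and a margin: a robot updates only when it lies inside a simplex of neighbors by a fixed small fraction of the communication radius $r$. If the robots' motion spans $\ell<m$ dimensions, the worst-case number of update rounds needed to halve the error is $\Theta(N^{2/(m-\ell)})$. The upper bound allows rounds of any length and any beacon motion. The lower bound holds for every linear-convex algorithm.

For $1\le\ell<m$, letting the robots stray a small distance $\varepsilon$ from such a motion multiplies the worst-case time by $\exp(\Theta(\varepsilon N^{1/(m-\ell)}/r))$. For $\ell=m\ge2$, we construct a one-beacon network in which the algorithm converges, but every linear-convex algorithm needs $e^{\Omega(N)}$ steps. Finally, we prove the beacon inequality of Safavi and Khan in all dimensions and, under the margin, strengthen it to an isoperimetric bound of optimal order.

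## I. Introduction

Robots that work without GPS must infer their locations from their own motion, their distances to nearby nodes, and a few beacons whose locations are known. Barycentric coordinates make this problem linear. A robot inside a simplex of neighbors is a convex combination of them, and it can compute the weights from distances. Ref. [2] introduced the resulting iteration for static networks. Safavi and Khan [1] extend it to mobile networks by letting a robot update whenever it happens to be inside such a simplex; see also [4], [5].

Ref. [1] has two main results. The first concerns convergence. Time is divided into *slices*, in each of which information from the beacons reaches every robot, and the slice lengths are required to grow slowly. The underlying estimate, [3, Lemma 7], bounds the norm of a slice of length $L$ by $1-\beta_1^{L-1}(1-\beta_2)$, for constants $\beta_1,\beta_2\in(0,1)$. A slice contains at least $N$ updates, so the resulting time bound is exponential in $N$.

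The second result is the necessary condition
$$
M+\dim(\text{robot motion})+\dim(\text{beacon motion})\ \ge\ m+1 \tag{1}
$$
on the number $M$ of beacons, argued for $m=2$ and sketched for $m=3$. In (1), more motion can only help. We show that it can also slow the network down, and by how much.

Related questions have been studied for consensus on time-varying graphs. Polynomial bounds are known for doubly stochastic weights [6] and for undirected graphs with fixed degrees [7]. Exponential examples appear in [7], [8]. Barycentric updates are directed and not doubly stochastic, so those upper bounds do not apply. Those examples, in turn, are not geometric and concern one fixed update rule. Closest in spirit is [9], which shows that motion along parallel lines speeds up averaging gossip by at most a constant factor.

In this paper, we assume that a robot updates only if it is at least $\rho$ away from the boundary of its simplex. This margin is stronger than the weight condition in [1], and Section VI shows that a weight condition alone is not enough. Call a time interval a *round* if every robot updates in it. Suppose that measurements are exact, $\rho/r$ is a small constant, and self-weights are bounded away from one. Theorems 1–3 then give the following worst-case number of rounds to halve the error, where $\ell$ is the dimension of the robots' motion.

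| | $\ell=0$ | $\ell=1$ | $\ell=2$ | $\ell=3$ |
|---|---|---|---|---|
| $\mathbb R^2$ | $\Theta(N)$ | $\Theta(N^2)$ | $e^{\Omega(N)}$ | |
| $\mathbb R^3$ | $\Theta(N^{2/3})$ | $\Theta(N)$ | $\Theta(N^2)$ | $e^{\Omega(N)}$ |

Robots in parallel aisles, or drones at fixed altitudes, therefore localize in polynomially many rounds, with no condition on slices. The last dimension of motion is the one that permits a single static beacon, and it destroys this guarantee. Theorems 1 and 2 also describe the transition between the two regimes, and Theorem 4 sharpens (1). To our knowledge, these are the first bounds that relate the speed of barycentric localization to the dimension of motion.

Our upper bound uses a discrete Alexandrov–Bakelman–Pucci estimate. Discrete estimates of this kind were developed by Kuo and Trudinger [10]. Replacing the diameter of the domain by its volume is an idea from [11], [12], and the method of sliding paraboloids is used in [13]. We prove the version that we need. The passage from hitting times to a weighted maximum norm is standard in dynamic programming [14].

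Section II states the model, and Section III proves the upper bounds. Section IV constructs the slow networks, and Section V counts beacons. Section VI contains remarks, and Section VII concludes.

## II. Preliminaries and problem formulation

### A. System model

Let $\Omega$ be a set of $N$ robots and $\kappa$ a set of $M$ beacons. Node $i$ has true location $\mathbf x_k^{i*}\in\mathbb R^m$ and estimate $\mathbf x_k^i$ at time $k$. Two nodes are neighbors if their distance is at most $r$.

A *triangulation set* $\Theta_i(k)$ consists of $m+1$ neighbors of robot $i$ whose simplex contains $i$ in its interior. Let $a_k^{ij}$ be the barycentric coordinates of $i$ in this simplex. The update of [1] is
$$
\mathbf x_{k+1}^i=\alpha_k^i\mathbf x_k^i+(1-\alpha_k^i)\sum_{j\in\Theta_i(k)}a_k^{ij}\mathbf x_k^j+\big(\mathbf x_{k+1}^{i*}-\mathbf x_k^{i*}\big). \tag{2}
$$
A robot that does not update only adds its motion. Several robots may update simultaneously. The errors $\mathbf e_k^i=\mathbf x_k^{i*}-\mathbf x_k^i$ vanish at the beacons, are unchanged by motion, and at an update satisfy
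$$
\mathbf e_{k+1}^i=\alpha_k^i\mathbf e_k^i+(1-\alpha_k^i)\sum_{j\in\Theta_i(k)}a_k^{ij}\mathbf e_k^j. \tag{3}
$$

Our lower bounds on time cover a larger class of algorithms.

**Definition 1.** In a *linear-convex algorithm*, each robot $i$ at each time $k$ replaces its estimate by $\sum_jw_k^{ij}\mathbf x_k^j$ and then adds its motion. The weights form a probability vector on $i$ and its neighbors, with $\sum_jw_k^{ij}\mathbf x_k^{j*}=\mathbf x_k^{i*}$. They may otherwise be chosen arbitrarily, even with knowledge of all past and future locations.

### B. Dimension of motion

**Definition 2.** The robots have *$(\ell,\varepsilon)$-motion* if there is an $\ell$-dimensional subspace $V$ such that each robot stays within distance $\varepsilon$ of some translate of $V$.

The dimension of robot motion in [1] is the least $\ell$ for which the robots have $(\ell,0)$-motion. We write $c=m-\ell$ and let $\pi$ be the orthogonal projection onto $V^\perp\cong\mathbb R^c$. Each robot then has a fixed point $h_i\in\mathbb R^c$ with $\|\pi\mathbf x_k^{i*}-h_i\|\le\varepsilon$ for all $k$. Different robots may share this point.

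### C. Assumptions

**A0:** Beacon locations, distances and motion vectors are known exactly.

**A1 (margin):** Robot $i$ uses a triangulation set only if its simplex contains the ball of radius $\rho>0$ around $\mathbf x_k^{i*}$.

**A2:** In every update, $0\le\alpha_k^i\le1-\gamma$, where $\gamma>0$.

A0 is in force except in Section VI-B. A robot can test A1 from distances, since its distance to a facet is determined by two Cayley–Menger determinants. Note that $\rho\le r$.

**Lemma 1.** *Under A1, every update satisfies $a_k^{ij}\ge\rho/(r+\rho)$ for $j\in\Theta_i(k)$. Moreover, for every unit vector $\theta$,*
$$
\sum_{j\in\Theta_i(k)}a_k^{ij}\,\big|\theta\cdot(\mathbf x_k^{j*}-\mathbf x_k^{i*})\big|\ \ge\ \rho. \tag{4}
$$

*Proof.* Write $x$ for the robot's location, $x_j$ for the vertices, and $a_j$ for the weights. Let $\psi_j(y)$ be the $j$-th barycentric coordinate of a point $y$. This affine function is nonnegative on the ball in A1, so $\|\nabla\psi_j\|\le a_j/\rho$. Hence $1-a_j=\psi_j(x_j)-\psi_j(x)\le ra_j/\rho$, which is the first claim.

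Differentiating the identity $\theta\cdot(y-x)=\sum_j\psi_j(y)\,\theta\cdot(x_j-x)$ gives $\theta=\sum_j\big(\theta\cdot(x_j-x)\big)\nabla\psi_j$. Taking norms gives (4). ∎

## III. Convergence analysis

Read backwards in time, (3) describes a random walk on the nodes that stops at a beacon. Under $(\ell,0)$-motion, its projection to $\mathbb R^c$ is a martingale, and before stopping it can visit only the $N$ points $h_i$. We first bound how many jumps such a walk can make.

### A. A maximum principle

Let $J\supseteq\Omega$ be a finite set with points $h_j\in\mathbb R^c$, where $c\ge1$. For each $i\in\Omega$, let $a^i$ be a probability vector on $J$, and put
$$
\mathcal Lf(i)=\sum_ja_j^if(j)-f(i).
$$
Let $\sigma\in(0,1]$ and $\delta\ge0$. Suppose that, for every $i\in\Omega$ and every unit vector $\theta$, the steps $d_j=h_j-h_i$ with $a^i_j>0$ satisfy
$$
\|d_j\|\le1,\qquad\Big\|\sum_ja_j^id_j\Big\|\le\delta,\qquad\sum_ja_j^i|\theta\cdot d_j|\ge\sigma. \tag{5}
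$$

**Lemma 2.** *Let $u:J\to[0,\infty)$ vanish outside $\Omega$ and satisfy $\mathcal Lu\ge-1$ on $\Omega$. Put $U=\max u$.*

*(i) If $\delta=0$, then $U\le\sigma^{-2}N^{2/c}$.*

*(ii) If $0<\delta\le\sigma^2/12$, then $U\le\delta^{-2}\exp(36\,\delta N^{1/c}/\sigma^3)$.*

*Proof.* We may assume that $U=u(i_0)>0$ and $h_{i_0}=0$. The function $v=U-u$ is nonnegative, vanishes at $i_0$, equals $U$ outside $\Omega$, and satisfies $\mathcal Lv\le1$ on $\Omega$. For a constant $K\ge1$ and $y\in\mathbb R^c$, define
$$
F_y(j)=v(j)+K\|h_j-y\|^2 .
$$

*Covering step.* Suppose that for every $y$ with $\|y\|<R$, the function $F_y$ has a minimizer $i(y)\in\Omega$ with $\delta\|h_{i(y)}-y\|\le b$. We claim that
$$
R\le(1+b)N^{1/c}/\sigma. \tag{6}
$$
For $i=i(y)$, the numbers $\Delta_j(y)=F_y(j)-F_y(i)$ are nonnegative. By (5),
$$
\sum_ja_j^i\Delta_j(y)=\mathcal Lv(i)+K\sum_ja_j^i\big(\|d_j\|^2+2d_j\cdot(h_i-y)\big)\le2K(1+b).
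$$
If also $i(y')=i$, then $\Delta_j(y)-\Delta_j(y')=2K\,d_j\cdot(y'-y)$. Therefore
$$
2K\sigma\|y-y'\|\le\sum_ja_j^i\,|\Delta_j(y)-\Delta_j(y')|\le4K(1+b).
$$
The open ball of radius $R$ is thus covered by $N$ sets of diameter at most $2(1+b)/\sigma$. By the isodiametric inequality, each has volume at most that of a ball of the same diameter. Comparing volumes gives (6).

*(i)* Take $K=1$, $R=\sqrt U$ and $b=0$. For $\|y\|<R$ we have $F_y(i_0)<U$, so every minimizer lies in $\Omega$. Now (6) is the claim.

*(ii)* Put
$$
\lambda=\frac{12\delta}{\sigma^2}\le1,\qquad D=\frac8{\lambda\sigma^2}=\frac2{3\delta},\qquad R=\frac{3N^{1/c}}\sigma,\qquad K=e^{\lambda R},\qquad A=KD^2 .
$$
It suffices to show that $U\le2A$. Suppose otherwise. Fix $y$ with $\|y\|<R$, and let $\varphi(j)=e^{-\lambda\|h_j-y\|}$ and $\mu=\lambda^2\sigma^2\le1$. We first show that
$$
\mathcal L\varphi(i)\ge\tfrac\mu8\,\varphi(i)\qquad\text{if }i\in\Omega\text{ and }\|h_i-y\|\ge D. \tag{7}
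$$
With $\theta=(h_i-y)/\|h_i-y\|$, concavity of the square root gives
$$
\|h_j-y\|\le\|h_i-y\|+\theta\cdot d_j+\frac1{2D}.
$$
Also, $e^{-s}\ge1-s+s^2/3$ for $|s|\le1$, and (5) implies $\sum_ja_j^i(\theta\cdot d_j)^2\ge\sigma^2$. Hence
$$
\sum_ja_j^i\frac{\varphi(j)}{\varphi(i)}\ge\Big(1-\frac\lambda{2D}\Big)\Big(1-\lambda\delta+\frac\mu3\Big)=\Big(1-\frac\mu{16}\Big)\Big(1+\frac\mu4\Big)\ge1+\frac\mu8,
$$
which is (7).

Let $i$ minimize $v-A\varphi$ over $J$. Comparison with $i_0$ gives $v(i)-A\varphi(i)\le-D^2$. Thus $v(i)\le A<U$, so $i\in\Omega$, and also $A\varphi(i)\ge D^2$. If $\|h_i-y\|\ge D$, then (7) gives
$$
\mathcal L(v-A\varphi)(i)\le1-\mu D^2/8=1-8/\sigma^2<0,
$$
which is impossible at a minimizer. So $\|h_i-y\|<D$, and $F_y(i)\le2A<U$.

Every minimizer of $F_y$ therefore lies in $\Omega$, within distance $\sqrt2D$ of $y$. Since $\sqrt2D\delta<1$, (6) holds with $b=1$. This contradicts the choice of $R$. ∎

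### B. Convergence of the localization algorithm

**Theorem 1.** *Assume A0–A2, and let the robots have $(\ell,\varepsilon)$-motion with $c=m-\ell\ge1$. The beacons may move arbitrarily. If the time steps before $k$ contain $t$ disjoint rounds, then (2) satisfies*
$$
\max_i\|\mathbf e_k^i\|\le2\,e^{-\gamma t/(2T)}\max_i\|\mathbf e_0^i\|, \tag{8}
$$
*where*
$$
T=\begin{cases}(r/\rho)^2N^{2/c},&\varepsilon=0,\\[2pt] CN^{2/c}\exp\big(C\varepsilon N^{1/c}/r\big),&0<\varepsilon\le\rho^2/(216\,r),\end{cases}
$$
*and $C$ depends only on $r/\rho$. In particular, the estimates converge whenever every robot updates infinitely often.*

*Proof.* We may assume $t\ge1$. Let $J$ consist of the robots and one copy of each beacon for each time before $k$. For a beacon copy $j$, let $h_j$ be its projected location at that time. The barycentric weights used by robot $i$ before time $k$ form a finite nonempty set $\mathcal A_i$ of probability vectors on $J$.

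In any update, $h_j-h_i$ differs by at most $2\varepsilon$ from the projection of the true displacement from $i$ to $j$. These true displacements have length at most $r$, have weighted mean zero, and satisfy (4). After dividing lengths by $r+2\varepsilon$, every vector in $\mathcal A_i$ therefore satisfies (5) with
$$
\delta=\frac{2\varepsilon}{r+2\varepsilon},\qquad\sigma=\frac{\rho-2\varepsilon}{r+2\varepsilon}.
$$
For $\varepsilon=0$, the bound in Lemma 2(i) is $T$. For $\varepsilon>0$, we weaken the parameters to
$$
\sigma=\frac\rho{3r},\qquad\delta=\max\Big\{\frac{2\varepsilon}r,\ \frac{\sigma^3}{36N^{1/c}}\Big\}\le\frac{\sigma^2}{12}. \tag{9}
$$
The bound in Lemma 2(ii) is then at most $(36/\sigma^3)^2N^{2/c}\exp\big(1+72\varepsilon N^{1/c}/(\sigma^3r)\big)$, which is at most $T$ for a suitable $C$.

Define functions $u_n$ on $J$, vanishing outside $\Omega$, by $u_0=0$ and
$$
u_{n+1}(i)=1+\max_{a\in\mathcal A_i}\sum_ja_ju_n(j),\qquad i\in\Omega.
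$$
They are nondecreasing in $n$. With the maximizing vectors as the $a^i$, this gives $\mathcal Lu_{n+1}\ge-1$, so $u_{n+1}\le T$ by Lemma 2. The limit $u$ satisfies
$$
0\le u\le T,\qquad\sum_ja_ju(j)\le u(i)-1\quad\text{for all }a\in\mathcal A_i. \tag{10}
$$

Put $\omega_i=u(i)+T\in[T,2T]$ and $E_s=\max_{i\in\Omega}\|\mathbf e_s^i\|/\omega_i$. By (10), $\sum_{j\in\Omega}a_j\omega_j\le\omega_i-1$ for all $a\in\mathcal A_i$. If robot $i$ updates at time $s<k$, then (3) and A2 give
$$
\|\mathbf e_{s+1}^i\|\le(\omega_i-\gamma)E_s\le\Big(1-\frac\gamma{2T}\Big)\omega_iE_s .
$$
Thus $E_s$ never increases, and each round multiplies it by at most $1-\gamma/(2T)$. Since $T\le\omega_i\le2T$, (8) follows. ∎

### C. Discussion

(i) Theorem 1 assumes no connectivity, no bound on slice lengths, and no lower bound on self-weights. When $\ell<m$, the geometry forces beacon information to reach every robot, provided that all robots keep updating.

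(ii) Condition (1) treats robot motion and beacon motion alike. Only robot motion enters the time bound.

## IV. How many iterations are necessary?

We now show that no linear-convex algorithm improves the order of these bounds. We say that the robots start with a *common offset* if all initial errors equal the same vector $\mathbf e\ne0$.

**Lemma 3.** *Let $f\ge0$ be a function on the nodes with $f\ge F>0$ on the beacons. Suppose that the weights of a linear-convex algorithm always satisfy $\sum_jw_k^{ij}f(j)\le f(i)+b$, where $b\ge0$. Then, from a common offset,*
$$
\|\mathbf e_k^i\|\ge\Big(1-\frac{f(i)+kb}F\Big)\|\mathbf e\|.
$$

*Proof.* We have $\mathbf e_k^i=z_k^i\mathbf e$, where $z_k^i=0$ for beacons, while $z_0^i=1$ and $z_{k+1}^i=\sum_jw_k^{ij}z_k^j$ for robots. The inequality $z_k^i\ge1-(f(i)+kb)/F$ holds at the beacons and at $k=0$. The hypothesis carries it from $k$ to $k+1$. ∎

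**Theorem 2.** *For every $m$ there are constants $\eta_m,C_m>0$ with the following property. Let $0\le\ell<m$, $c=m-\ell$, $N\ge C_m$ and $\rho\le\eta_mr$. Let $0\le\varepsilon\le\eta_mr$, with $\varepsilon=0$ if $\ell=0$. There is a network of at most $N$ robots with periodic $(\ell,\varepsilon)$-motion such that:*

*(a) it has at most $C_mN^{1-1/c}$ beacons, all static, and only two if $c=1$;*

*(b) in every $C_m$ consecutive steps, every robot has a triangulation set satisfying A1;*

*(c) from a common offset, every linear-convex algorithm has $\max_i\|\mathbf e_k^i\|\ge\|\mathbf e\|/2$ for all*
$$
k\le\eta_mN^{2/c}\exp\big(\eta_m\varepsilon N^{1/c}/r\big).
$$

By (b), the update (2) can complete a round every $C_m$ steps. So (c) matches Theorem 1 up to the constants, including the constant in the exponent.

*Proof.* Choose the unit of length so that $r=m+3$, and write $\mathbb R^m=\mathbb R^c\times\mathbb R^\ell$.

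*The simplex.* Let $g_0,\dots,g_\ell$ be unit vectors forming a regular simplex centered at $0\in\mathbb R^\ell$. For $\ell=0$, put $g_0=0$. Let $b_1,\dots,b_c$ be the standard basis of $\mathbb R^c$, and let $\mathbf 1$ be their sum. The points
$$
(b_1,g_0),\dots,(b_c,g_0),\qquad(-\mathbf 1,g_0),\dots,(-\mathbf 1,g_\ell) \tag{11}
$$
form an $m$-simplex of diameter at most $\sqrt{c+7}\le m+2$.

The point $(0,\frac c{c+1}g_0)$ has barycentric coordinate $\frac1{c+1}$ at each of the first $c$ vertices and $\frac1{(c+1)(\ell+1)}$ at each of the others. It is therefore interior. Fix $\zeta\in(0,\frac1{m+2}]$, depending only on $m$, such that the ball of radius $3\zeta$ around this point lies in the simplex. We take $\eta_m\le\zeta/r$, so that $\rho,\varepsilon\le\zeta$.

*The network.* Let $n\ge3$. For each *site* $v\in\mathbb Z^c$ with $\|v\|_\infty\le n$ and each $q\in\{0,\dots,\ell\}$, there is a node $(v,q)$ with $h_{(v,q)}=v$ and *rest location*
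$$
\big(v,\ (1-\tau\|v\|^2)g_q\big),\qquad\tau=\frac\zeta{cn^2}.
$$
Nodes with $\|v\|_\infty=n$ are beacons and stay at rest. The others are robots.

Divide the robots into $p=(m+6)^c(\ell+1)$ classes according to $q$ and the residue of $v$ modulo $m+6$. The classes are *active* in cyclic order, one per time step. An inactive robot is at rest. An active robot of site $v$ is at
$$
\Big(v-\varepsilon\frac v{\|v\|},\ \frac c{c+1}g_0\Big), \tag{12}
$$
where $v/\|v\|$ means $0$ for $v=0$. This is a periodic $(\ell,\varepsilon)$-motion. Active robots are more than $r$ apart, so all neighbors of an active robot are at rest.

Translate (11) by $(v,0)$. Each vertex is then within $\zeta$ of a node at rest, and (12) is within $\zeta$ of the translated interior point. These nodes therefore form a simplex of diameter at most $r$ that contains the ball of radius $\zeta$ around (12). This proves (b).

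There are $(\ell+1)(2n-1)^c$ robots and $O(n^{c-1})$ beacons. We take the largest $n$ that gives at most $N$ robots, so $n=\Theta(N^{1/c})$. If $c=1$, we reflect (11) in the first coordinate at the sites $v<0$. Only the beacons $(\pm n,0)$ are then needed, and we delete the others. This proves (a).

*Inactive robots cannot update when $\ell\ge1$.* All nodes lie in the convex set
$$
\mathcal K=\{(x,y):\ \|y\|+\tau\|x\|^2\le1\}.
$$
The points (12) are interior to $\mathcal K$, and the rest locations are distinct boundary points. Every boundary point is extreme. Indeed, if it is the midpoint of two points of $\mathcal K$, strict convexity of $\|x\|^2$ makes their first components equal, and strict convexity of the Euclidean ball then makes their second components equal. So Definition 1 forces $w_k^{ii}=1$ for an inactive robot.

*The comparison function.* Put $\lambda=\varepsilon/r^2$ and
$$
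f(h)=\frac{\cosh(\lambda\|h\|)-1}{\lambda^2},
$$
with $f(h)=\|h\|^2/2$ if $\varepsilon=0$. Its Hessian is at most $\cosh(\lambda\|h\|)I$. We claim that all admissible weights satisfy
$$
\sum_jw_k^{ij}f(h_j)\le f(h_i)+r^2. \tag{13}
$$

This is clear if $w_k^{ii}=1$. Otherwise, it suffices to prove (13) after removing the self-weight and normalizing the remaining weights to $a_j$. Either $i$ is active or $\ell=\varepsilon=0$, and in both cases its neighbors are at their rest locations. If $h'$ is the projected location of $i$, then $\sum_ja_jh_j=h'$ and $\|h_j-h'\|\le r$.

Put $s=\lambda\|h'\|$. Since $\lambda r\le1/2$, Taylor's theorem gives
$$
\sum_ja_jf(h_j)\le f(h')+\frac{r^2}2\cosh(s+\lambda r)\le f(h')+r^2(1+\sinh s).
$$
If $\varepsilon=0$ or $h_i=0$, then $h'=h_i$ and $s=0$, so (13) follows. Otherwise $\|h_i\|=\|h'\|+\varepsilon$, and convexity gives
$$
f(h_i)\ge f(h')+\frac\varepsilon\lambda\sinh s=f(h')+r^2\sinh s .
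$$
Again (13) follows.

Finally, for $x\ge0$ we have $\cosh x-1=8\sinh^2(x/4)\cosh^2(x/4)\ge x^2e^{x/2}/8$. So on the beacons,
$$
f\ge F:=\frac{n^2}8e^{\lambda n/2}.
$$
By Lemma 3, a robot of site $0$ keeps at least half of its error for all $k\le F/(2r^2)$. Since $n=\Theta(N^{1/c})$, this proves (c). ∎

For $1\le\ell<m$, the polynomial law thus survives deviations of order $rN^{-1/c}$ and no larger order. When $\ell=m-1\ge1$, any fixed positive deviation, however small, permits exponential time. A small change gives the same conclusion with one beacon.

**Theorem 3.** *Let $m\ge2$ and $\rho\le\eta_mr$. For all large $N$, there is a network with one static beacon and at most $N$ robots, each moving periodically between two points, with the following properties. Property (b) of Theorem 2 holds. The update (2), with these triangulation sets and self-weight $1/2$, converges and halves the error in $e^{O(N)}$ steps. From a common offset, every linear-convex algorithm needs $e^{\Omega(N)}$ steps to halve the error.*

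*Proof.* Use the construction above with $c=1$, $\varepsilon=\zeta$ and $n=\lfloor N/m\rfloor$. Keep only the robots of sites $0,\dots,n-1$ and the beacon $(n,0)$. When a robot of site $0$ is active, send it to the location (12) of site $2$. There it is triangulated by nodes of sites $1$ and $3$, and it is at distance at least $m+4>r$ from every other active robot. So (b) holds.

The neighbors of this robot have $\|h_j\|\le2r$, and hence $f(h_j)\le2r^2\cosh(2\lambda r)\le4r^2$. All other updates satisfy (13) as before. Lemma 3 with $b=4r^2$ shows that halving the error takes at least $F/(8r^2)=e^{\Omega(N)}$ steps.

For the upper bound, consider any $n$ consecutive periods. Beacon information reaches all robots of site $n-1$ in the first period, and one further site in each later period. It is retained through the self-weights. By Lemma 1, every nonzero weight is at least $\beta=\rho/(2r+2\rho)$. So these $np$ steps multiply the maximum error by at most $1-\beta^{np}$. ∎

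## V. How many beacons does motion save?

A robot that never updates keeps its initial error, so localization requires every robot to update. This requirement alone forces (1), and under A1 it forces much more.

**Theorem 4.** *Suppose that the motion vectors of all robots and beacons lie in a subspace $W$ of dimension $m-c$, where $c\ge1$. Suppose that every robot performs the update (2) at least once.*

*(i) Without any margin, $M\ge c+1$.*

*(ii) Assume A1, and divide $W^\perp$ into a grid of cubes of side $s=r^2/\rho$. If the projected robots occupy $Q$ cubes, then*
$$
M\ge(2\sqrt c+3)^{-c}\,Q^{(c-1)/c}.
$$

*Proof.* Every node has a fixed projection $h_j\in W^\perp$.

(i) Projection is an open map, so each robot projects into the interior of the convex hull of the $h_j$. This hull is therefore a $c$-dimensional polytope. It has at least $c+1$ vertices, and none of them is the projection of a robot.

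(ii) Let $D(y)$ be the distance from $y$ to the nearest projected robot. We claim that if $D(y)>s$, then some projected beacon lies within $D(y)$ of $y$.

Let $i$ be a nearest robot and put $\theta=(y-h_i)/D(y)$. By A1, a triangulation set of $i$ contains a node $j$ with $\theta\cdot(h_j-h_i)\ge\rho$. Then
$$
\|h_j-y\|^2\le D(y)^2-2\rho D(y)+r^2<D(y)^2,
$$
so $j$ is a beacon. This proves the claim.

Let $S$ be the set of cube centers $y$ with $D(y)\le s\sqrt c$. It is finite, and $|S|\ge Q$. The Loomis–Whitney inequality [15] states that $|S|^{c-1}$ is at most the product of the sizes of the $c$ projections of $S$ along the axes. Hence, in some axis direction, at least $Q^{(c-1)/c}$ lines meet $S$.

On each such line, take the center $y$ that follows the last point of $S$. It satisfies $s\sqrt c<D(y)\le s(\sqrt c+1)$, so a projected beacon lies within $s(\sqrt c+1)$ of it. Each beacon is that close to at most $(2\sqrt c+3)^c$ centers. ∎

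Without beacons a common offset persists, so $M\ge1$ is always necessary. Together with (i), this gives $M+\dim W\ge m+1$, which implies (1) in every dimension.

The networks of Theorem 2 with $\varepsilon=0$ have $Q=\Theta(n^c)$ and $M=O(n^{c-1})$. So (ii) has the optimal order for fixed small $\rho/r$. For a network whose projection fills a cube of side $n$, each dimension of motion up to $m-1$ thus saves a *factor* of order $n$ in beacons. For example, robots on vertical rails in $\mathbb R^3$ need $\Omega(\sqrt Q)$ static beacons, whereas (1) asks for three.

## VI. Remarks

### A. The hypotheses of Theorem 1

The margin cannot be replaced by a lower bound on the weights. On a line, place static nodes at $\pm1,\pm2,\pm4,\dots,\pm2^n$, with the outermost two as beacons. Let each of the $N=2n$ robots use its two adjacent nodes. All barycentric weights are $1/3$ or $2/3$. Lemma 3 applies with $f(x)=|x|$ and $b=1$, so halving the error takes at least $2^{n-1}-1$ steps.

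When $\ell=m$, convergence itself needs a condition on slice lengths, as in the known counterexamples for consensus [16]. Take $m+2$ freely moving robots with self-weight $\beta\in(0,1)$, and perform each update at the center of a regular simplex. In phase $j$, robot 1 updates once with a beacon and then $L_j\ge1$ times with the other robots. Each other robot then updates once with the remaining $m+1$ robots. Every phase is both a round and a slice. Yet, from a common offset, phase $j$ multiplies the smallest error by at least $1-\beta^{L_j}$. The errors do not vanish if $\sum_j\beta^{L_j}<\infty$.

### B. Imperfect distance measurements

Ref. [1] normalizes noisy weights so that they remain convex, and observes bounded errors in simulations. The proof of Theorem 1 gives a guarantee of this kind. Assume $(\ell,0)$-motion with $\ell<m$, exact motion vectors and beacon locations, A2, and A1 for the true locations. Suppose that the weights used are probability vectors on the triangulation set, within $\ell_1$-distance $\nu\le\rho^2/(108r^2)$ of the true ones.

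After dividing lengths by $r$, these weights satisfy (5) with the parameters (9) for $\varepsilon=\nu r/2$. So (10) holds with the corresponding $T$. The sum in (3) acquires an extra term of norm at most $\nu r$. Now let $E_s$ be the least nonnegative number such that $\|\mathbf e_s^i\|\le\nu r\,u(i)+E_s\omega_i$ for all $i$. By (10), the extra term is absorbed and $E_s$ contracts as before. Hence (8) holds with $\nu rT$ added to its right-hand side.

### C. Limitations

Our bounds concern worst-case motion, in a region that may grow with $N$. They do not give the rate for the random motion in a fixed region simulated in [1]. We have not optimized the dependence on $r/\rho$, and we prove no matching lower bound for $\ell=0$ with $\varepsilon>0$. The lower bounds use nonnegative weights, so they do not cover signed barycentric coordinates [17] or nonlinear filters.

## VII. Conclusions

With exact measurements, a fixed small margin and self-weights bounded away from one, linear-convex localization takes $\Theta(N^{2/(m-\ell)})$ rounds in the worst case when the robots move in $\ell<m$ dimensions. No condition on slices is needed. Each dimension of motion lowers the number of beacons required and raises the worst-case time. For $m\ge2$, the step from two static beacons to one requires full-dimensional motion, and it raises that time from quadratic to at least exponential.
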